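# Which Improvements over Predict-then-Optimize Are Attainable? Sharp Post-estimation Adjustments with Applications in Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predict-then-optimize (PTO) treats an estimated parameter as if it were exact. Albert et al. (2025) showed that a small correction raises the expected reward by order $n^{-2}$ at every parameter value, provided that one parameter is unknown and the reward satisfies a curvature-ratio condition. We remove both restrictions and determine all improvements of this order. For a smooth reward with a nondegenerate optimum, and any numbers of parameters and decisions, an improvement is attainable in local mean whenever it satisfies an explicit Hardy inequality. When PTO uses maximum likelihood, no decision rule attains any other improvement. Attainment is locally uniform under a geometric condition, which holds for every single decision with positive asymptotic variance. For that case we give an explicit, unimprovable adjustment. Applications include constant-elasticity demand, power-law demand with unknown intercept and slope, and the joint pricing of independent products.

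## 1. Introduction

A decision-maker (DM) wants to maximize a reward $F(z,\theta)$ but knows the parameter $\theta$ only through a sample of size $n$. Under PTO, the DM computes an estimate $\hat\theta_n$ and implements $z(\hat\theta_n)$, where $z(\theta)$ is the optimal decision for $\theta$. The result is the surrogate reward $R_\theta(\hat\theta_n)=F(z(\hat\theta_n),\theta)$.

Albert et al. (2025) ask whether this decision can be improved for all $\theta$ at once. Their main data-driven result (their Proposition 3) concerns a scalar $\theta$, a nearly unbiased estimator with variance $\sigma^2/n$, and a reward with $R_\theta'''(\theta)/R_\theta''(\theta)=C/\theta$ for a constant $C$. Adding $(2-C)\hat\sigma^2/(2n\hat\theta_n)$ to the estimate then raises the expected reward by

$$
\frac{|R_\theta''(\theta)|\,(2-C)^2\sigma^4}{8\theta^2n^2}+o(n^{-2}).\tag{1}
$$

With several parameters, they prove an improvement only for an oracle that knows $\theta$. Their two-parameter example shows what is special about this case.

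**Example 1 (Linear demand with two unknown parameters).** Revenue at price $p$ is $p(\theta_1-\theta_2p)^+$, and the optimal price is $\theta_1/(2\theta_2)$. The estimates enter only through their ratio, so the Hessian of the surrogate reward is singular.

This degeneracy occurs whenever parameters outnumber decisions. We develop a theory that allows it, with the following contributions.

- **No curvature condition.** If one coordinate of the PTO decision has positive asymptotic variance everywhere, a closed-form adjustment beats PTO on any prescribed compact set of parameters (Proposition 1). The estimator may have a bias of order $1/n$.
- **All attainable improvements.** Our main result (Proposition 2) characterizes the attainable $n^{-2}$ improvements by one inequality. The construction needs only moment conditions on the estimator. The converse, for maximum likelihood, applies to every function of the data.
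- **Unimprovable adjustments.** For one decision and any number of parameters, we obtain an unimprovable adjustment by integration along curves, and an exact test of whether PTO can be improved (Proposition 3). For several decisions we give a test under a bracket condition (Proposition 4).
- **Pricing.** We solve Example 1 and show that (1) cannot be improved on $(0,\infty)$ under Gaussian noise. We improve (1) strictly when the sensitivity has a known positive floor, or when at least two products are priced.

## 2. Related literature

Lam (2021) and Lam and Wang (2026) show that broad classes of modifications of empirical optimization give no first-order improvement without side information. This makes $n^{-2}$ the relevant scale. He et al. (2026) extend post-estimation adjustment to rollout decisions, but they evaluate it under a prior rather than at every parameter.

The closest statistical work concerns second-order admissibility. Ghosh and Sinha (1981) give an integral test for improving a scalar estimator under squared error. DasGupta and Ghosh (1983) consider parameter vectors, and Tanaka et al. (2015) treat the gamma shape parameter, where the scale is a nuisance. Levit (1982, 1985) and Hartigan (1998, 2012) connect second-order optimality to elliptic equations, in the spirit of Brown's (1971) link between admissibility and recurrence. When the surrogate Hessian is nonsingular, our characterization is a version of that theory. What we add is the singular case, where the equations are not elliptic and their rank may vary, together with the resulting adjustments.

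Several ideas in the proofs are borrowed. Passing from a nonnegative quadratic form to a positive supersolution is the principle of Allegretto (1974) and Piepenbrink (1974). The one-dimensional weight behind Proposition 3 is an optimal Hardy weight as constructed by Devyver et al. (2014). Proposition 4 follows the ground state alternative of Pinchover and Tintarev (2006). The converse uses the integration by parts that underlies the van Trees inequality (Gill and Levit 1995).

## 3. Framework for General PTO Adjustment

**Setup and Notation.** The parameter lies in a connected open set $\Theta\subset\mathbb R^m$, and the decision lies in $\mathcal Z\subset\mathbb R^d$. Nuisance parameters, such as a noise variance, are coordinates of $\theta$. Smooth means $C^\infty$, and $K$ denotes a compact subset of $\Theta$. Write $\delta=\hat\theta_n-\theta$.

**Assumption 1 (Regularity of the Estimator).** There are known smooth functions $b$ and $\Sigma$ such that, uniformly on each $K$,

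$$
n\mathbb E_\theta[\delta]\to b(\theta),\qquad n\mathbb E_\theta[\delta\delta^\top]\to\Sigma(\theta),\qquad \mathbb E_\theta|\delta|^k=O(n^{-k/2})\ \text{ for all }k.
$$

**Assumption 2 (Regularity of the Reward).**

1. $F(\cdot,\theta)$ has an interior maximizer $z(\theta)$ that is smooth in $\theta$. The function $F$ is smooth near the graph of $z$, and $Q(\theta)=-\nabla_z^2F(z(\theta),\theta)$ is positive definite.
2. $F$ is measurable and bounded on each $\mathcal Z\times K$. For each $r>0$, the regret $F(z(\theta),\theta)-F(z,\theta)$ is bounded away from zero over $\theta\in K$ and $|z-z(\theta)|\ge r$.

These technical conditions differ slightly from those of Albert et al. (2025). We require local uniformity and more derivatives, and we bound the reward instead of its fifth derivative.

The PTO decision is $\hat z_n=z(\hat\theta_n)$, with any default when $\hat\theta_n\notin\Theta$. A *rule* is any sequence $\tilde z_n$ of measurable, possibly randomized, functions of the data. Its scaled improvement is

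$$
G_n(\theta)=n^2\,\mathbb E_\theta\big[F(\tilde z_n,\theta)-F(\hat z_n,\theta)\big].
$$

An *adjustment* is a rule of the form

$$
\tilde z_n=z(\hat\theta_n)+\tfrac1nQ(\hat\theta_n)^{-1/2}u_n(\hat\theta_n),
$$

with $u_n:\Theta\to\mathbb R^d$ smooth. It keeps $\hat z_n$ when this expression is undefined or infeasible. The adjustment is *fixed* if $u_n$ is the same function $u=(u_1,\dots,u_d)$ for all $n$.

Let $\phi(x,\theta)=Q(x)^{-1/2}\nabla_zF(z(x),\theta)$ for $x$ near $\theta$. For $j=1,\dots,d$, define

$$
X_j=\sum_{k=1}^d(Q^{1/2})_{jk}\,\Sigma\nabla z_k,\qquad 
c_j(\theta)=\Big[b\cdot\nabla_x\phi_j+\tfrac12\operatorname{tr}(\Sigma\nabla_x^2\phi_j)\Big]_{x=\theta}.
$$

The vector fields $X_j$ act on functions by $X_jf=X_j\cdot\nabla f$. They record how the estimate covaries with the decision. The functions $c_j$ collect the effects of bias and asymmetry.

**Lemma 1 (Improvement of a Fixed Adjustment).** *Under Assumptions 1 and 2, a fixed adjustment satisfies, uniformly on each $K$,*

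$$
G_n\to\mathcal Gu:=\sum_{j=1}^d(c_ju_j-X_ju_j)-\tfrac12|u|^2 .
$$

### 3.1. Improvement without a Curvature Condition

**Proposition 1 (Universal Improvement).** *Suppose Assumptions 1 and 2 hold, and some coordinate $\zeta$ of $z(\cdot)$ satisfies $\nabla\zeta^\top\Sigma\nabla\zeta>0$ on $\Theta$.*

1. *For each $K$, the choice $u_j=-\epsilon e^{t\zeta}X_j\zeta$ has $\mathcal Gu>0$ on $K$, if $t$ is large and then $\epsilon>0$ is small.*
2. *For any positive sequence $\epsilon_n\to0$, there is one adjustment such that, for each $K$, $\inf_KG_n\ge\epsilon_n$ for all large $n$.*
3. *For any continuous $V$, some adjustment has $\lim_nG_n(\theta)>V(\theta)$ at every $\theta\in\Theta$.*

**The Meaning of Uniform Improvement.** Statement (1) is a limit at each fixed $\theta$. Part 3 shows that, by this standard, any constant can be beaten. As with Hodges' superefficient estimator, such gains are paid for by large losses on small sets that move with $n$. A meaningful notion of the best constant must account for these losses.

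We say that a rule *attains* a continuous function $V$ *locally uniformly* if $\sup_K(V-G_n)^+\to0$ for every $K$. It attains $V$ *in local mean* if $\int_K(V-G_n)^+d\theta\to0$ for every $K$.

### 3.2. The Attainable Improvements

For $\psi\in C_c^\infty(\Theta)$, put

$$
D_j\psi=X_j\psi+\tfrac12(c_j+\operatorname{div}X_j)\psi,\qquad \mathcal E(\psi)=2\int|D\psi|^2\,d\theta .
$$

Integrating by parts and completing the square gives, for every smooth $u$,

$$
\int(\mathcal Gu)\,\psi^2\,d\theta=\mathcal E(\psi)-2\int\big|D\psi-\tfrac12u\psi\big|^2d\theta .\tag{2}
$$

Thus $\mathcal E$ limits what fixed adjustments can achieve. We show that it is the only limit, and that it binds all rules. The latter claim requires an efficient estimator.

**Assumption 3 (Maximum Likelihood).** The data have density $\exp(n\ell_n(\theta))$, with $\ell_n\in C^4(\Theta)$. There are continuous functions $I\succ0$ and $\Gamma$, and a constant $\kappa$ for each $K$, with the following property. For every $\eta>0$ and every $k$, with probability $1-O(n^{-k})$ uniformly in $\theta\in K$,

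$$
\nabla\ell_n(\hat\theta_n)=0,\qquad |\nabla^2\ell_n(\hat\theta_n)+I(\theta)|+|\nabla^3\ell_n(\hat\theta_n)-\Gamma(\theta)|\le\eta,\qquad \max_{1\le i\le4}\sup_K|\nabla^i\ell_n|\le\kappa .
$$

This covers Gaussian regression, with known or unknown variance, when the regressors are bounded and their normalized Gram matrix has a nonsingular limit.

**Assumption 4 (Geometry).** For each $K$ and $\theta_0\in K$, there are an open set $U$ with $\theta_0\in U\subset\Theta$ and a submersion $\tau:U\to\mathbb R^k$, with $k\ge0$ and $\tau(\theta_0)=0$, such that:

1. At each point of $U$, the $X_j$ and their iterated Lie brackets span the tangent space of the level set of $\tau$.
2. The set $\{\theta\in K\cap U:|\tau(\theta)|\le r\}$ is compact for some $r>0$.

Assumption 4 holds with $U=\Theta$ and $k=0$ when the fields are *bracket generating*, meaning that they and their brackets span the whole tangent space everywhere. Proposition 3 verifies it for a single decision.

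**Proposition 2 (Main Result: Attainable Improvements).** *Suppose Assumptions 1 and 2 hold. For a continuous $V:\Theta\to\mathbb R$, consider the Hardy inequality*

$$
\int V\psi^2\,d\theta\le\mathcal E(\psi)\qquad\text{for all }\psi\in C_c^\infty(\Theta).\tag{H}
$$

1. *If (H) holds, some adjustment attains $V$ in local mean.*
2. *If (H) and Assumption 4 hold, some adjustment attains $V$ locally uniformly.*
3. *If Assumption 3 holds, every rule satisfies $\limsup_n\int G_n\psi^2\,d\theta\le\mathcal E(\psi)$ for all $\psi\in C_c^\infty(\Theta)$. Hence no rule attains $V$, in either sense, unless (H) holds.*

**The Cost of Modularity.** Under Assumption 3, parts 1 and 3 give an exact characterization with no condition on the fields $X_j$. Any improvement attained in local mean by a bootstrap, robust or end-to-end method is therefore also attained by a function of $\hat\theta_n$ alone.

**Magnitude of the Improvement.** Let $W>0$ be a continuous benchmark, such as the optimal revenue. Under Assumption 3, $\lambda W$ is attainable in local mean exactly when $\lambda\le\inf_{\psi\ne0}\mathcal E(\psi)/\int W\psi^2$.

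## 4. Unimprovable Adjustments

### 4.1. A Single Decision

Let $d=1$, with $m$ arbitrary. Define

$$
s=\nabla z^\top\Sigma\nabla z,\qquad \mu=b\cdot\nabla z+\tfrac12\operatorname{tr}(\Sigma\nabla^2z)+\frac s2\,\frac{F_{zzz}}{F_{zz}}(z(\theta),\theta),
$$

and suppose $s>0$. Through each $\theta$ passes a maximal curve $\vartheta:(x_-,x_+)\to\Theta$ solving

$$
\vartheta'(x)=(\Sigma\nabla z/s)(\vartheta(x)),\qquad \vartheta(z(\theta))=\theta .
$$

It is parametrized by the optimal decision: $z(\vartheta(x))=x$. Evaluating $\mu$ and $s$ along this curve, set

$$
M(x)=\exp\int_{z(\theta)}^x\frac\mu s,\qquad J_-(\theta)=\int_{x_-}^{z(\theta)}\frac{dx}{sM},\qquad J_+(\theta)=\int_{z(\theta)}^{x_+}\frac{dx}{sM}.
$$

With the convention $1/\infty=0$, let

$$
g^*=\frac1{J_-}-\frac1{J_+},\qquad V^*=\frac Q2\Big(\frac1{J_-}+\frac1{J_+}\Big)^2 .
$$

**Proposition 3 (Single-decision Adjustment).** *Suppose Assumptions 1 and 2 hold, $d=1$, and $s>0$ on $\Theta$. Then Assumption 4 holds, and:*

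1. *Every continuous $V\le V^*$ is attained locally uniformly by an adjustment. If $g^*$ is smooth, the decision $z(\hat\theta_n)+g^*(\hat\theta_n)/n$ has $G_n\to V^*$ uniformly on each $K$.*
2. *If a continuous $V\ge V^*$ satisfies (H), then $V=V^*$.*
3. *Some continuous $V>0$ satisfies (H) if and only if $\min(J_-,J_+)$ is locally bounded.*

Under Assumption 3, part 2 says that no rule improves on $V^*$. Part 3 then decides exactly when an improvement of order $n^{-2}$ is available on all of $\Theta$, and so replaces the ratio condition.

### 4.2. Several Decisions

**Proposition 4 (Multi-decision Alternative).** *Suppose Assumptions 1 and 2 hold and the $X_j$ are bracket generating. For any smooth $u$, exactly one of the following holds.*

1. *Some continuous $V$ with $V>\mathcal Gu$ everywhere satisfies (H), and so is attained locally uniformly.*
2. *There is a smooth density $\pi>0$, possibly improper, with $u_j=c_j+\operatorname{div}(\pi X_j)/\pi$ for all $j$. Moreover, there are $\chi_k\in C_c^\infty(\Theta)$ with $\chi_k\to1$ in $L^2_{\rm loc}$ and $\int\sum_j(X_j\chi_k)^2\pi\to0$.*

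*In case 2, the only continuous $V\ge\mathcal Gu$ that satisfies (H) is $\mathcal Gu$.*

**A Test at One Point.** PTO corresponds to $u=0$, for which case 2 requires $D_j\sqrt\pi=0$ for all $j$. Suppose a linear combination of the operators $D_j$ and their iterated commutators reduces, at one point, to multiplication by a nonzero number. Then no such $\pi$ exists, and PTO can be improved on all of $\Theta$.

## 5. Applications to Data-driven Pricing

In these examples the demand estimates have $b=0$ and a constant, nonsingular covariance. The improvements require only Assumption 1 of the estimator. Claims of unimprovability also use Assumption 3, and so hold for least squares with Gaussian noise.

In the single-price examples, an estimated noise variance may be plugged in if it is asymptotically uncorrelated with the demand estimates. The variance coordinate is then constant along each curve $\vartheta$.

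A smooth relabelling of a scalar decision changes $\phi$ at most by a sign. With one demand parameter we may therefore take the plugged-in value as the decision. Then $z(\theta)=\theta$, $Q=|R_\theta''(\theta)|$ and $s=\sigma^2$.

**Example 2 (The ratio condition).** Suppose $R'''_\theta(\theta)/R''_\theta(\theta)=C/\theta$ on $\Theta=(\varepsilon,\infty)$, and put $k=(2-C)/2$. Then

$$
J_-=\sigma^{-2}\int_\varepsilon^\theta(x/\theta)^{k-1}dx,\qquad J_+=\sigma^{-2}\int_\theta^\infty(x/\theta)^{k-1}dx .
$$

For $\varepsilon=0$ we get $g^*=k\sigma^2/\theta$. This recovers (1) and shows that it is unimprovable.

However, Assumption 4 of Albert et al. (2025) keeps the estimate away from zero, which forces a positive floor on the true sensitivity. With a known floor $\varepsilon>0$,

$$
V^*=\frac{|R_\theta''(\theta)|\,\sigma^4}{2\theta^2}\left(\frac{|k|}{1-(\varepsilon/\theta)^{|k|}}\right)^2 .
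$$

This exceeds the constant in (1) at every $\theta>\varepsilon$. It remains positive at $C=2$, where (1) vanishes and the bracket becomes $1/\log(\theta/\varepsilon)$.

**Example 3 (Constant elasticity).** With the unit cost normalized to one, profit is $(p-1)p^{-\theta}$ for $p\ge1$ and $\theta>1$. Here $R_\theta(x)=(x-1)^{\theta-1}x^{-\theta}$. The derivative ratio is $-2/\theta-2/(\theta-1)$, so the ratio condition fails. We find $1/M(x)=x(x-1)/(\theta(\theta-1))$ and $J_+=\infty$. An unimprovable adjustment adds $g^*(\hat\theta_n)/n$ to the estimated elasticity, where

$$
g^*=\frac{6\sigma^2\theta}{(\theta-1)(2\theta+1)},\qquad V^*=\tfrac12|R_\theta''(\theta)|\,(g^*)^2>0 .
$$

**Example 4 (Unknown intercept and slope).** Let revenue be $p\,[(\theta_1-\theta_2p)^+]^\gamma$ on $\Theta=(0,\infty)^2$, with $\gamma>0$ known. Take $(1+\gamma)p$ as the decision, so that $z=\theta_1/\theta_2$. With $q(x)=\Sigma_{11}-2\Sigma_{12}x+\Sigma_{22}x^2$, differentiation gives

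$$
s=\frac{q(z)}{\theta_2^2},\qquad \frac\mu s=\frac{q'(z)}{2q(z)}+\frac{1/\gamma-1}{z}.
$$

Since $\theta\cdot\nabla z=0$, the quantity $\theta^\top\Sigma^{-1}\theta=\theta_2^2q(z)/\det\Sigma$ is constant along each curve, and $(x_-,x_+)=(0,\infty)$. Hence

$$
J_-=\theta_2^2q(z)^{3/2}\int_0^z\frac{(x/z)^{1-1/\gamma}}{q(x)^{5/2}}\,dx,\qquad 
J_+=\theta_2^2q(z)^{3/2}\int_z^\infty\frac{(x/z)^{1-1/\gamma}}{q(x)^{5/2}}\,dx .
$$

The second integral is always finite, and the first is finite exactly when $\gamma>1/2$. In both cases $g^*$ is smooth and $V^*>0$. The price $(z+g^*/n)/(1+\gamma)$, evaluated at $\hat\theta_n$, thus beats PTO at every parameter, for every $\gamma$ and $\Sigma$, and is unimprovable. Taking $\gamma=1$ solves Example 1.

**Example 5 (Independent products).** Consider $d\ge2$ products with linear, log-linear or power-law demand. Each has one unknown sensitivity $\theta_j>0$ and a ratio constant $C_j$. The estimators are independent, with known variances $\sigma_j^2/n$. In each model the curvature $H_j=|R_j''(\theta_j)|$ is proportional to $\theta_j^{-3}$. Put $\omega_j=\theta_j^2/(H_j\sigma_j^4)$ and $\Omega=\sum_j\omega_j$. Multiply $\hat\theta_j$ by $1+\lambda_j(\hat\theta_n)/n$, where

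$$
\lambda_j=\frac{\sigma_j^2}{\theta_j^2}\Big(\frac{2-C_j}2-\frac{5(d-1)\omega_j}{\Omega}\Big).
$$

Appendix C shows that this adjustment is unimprovable and that

$$
G_n\to\sum_{j=1}^d\frac{(2-C_j)^2}{8\omega_j}+\frac{25(d-1)^2}{2\Omega}.\tag{3}
$$

The sum is what (1) yields product by product. The last term is a Stein effect that begins at two products, as it does for gamma scale parameters (Berger 1980). For identical linear products, it multiplies the improvement by $1+\frac{25}{16}(1-1/d)^2$.

## 6. Conclusion

Improving on PTO requires neither a scalar parameter nor a special curvature. In regular likelihood models, the improvements of order $n^{-2}$ that are attainable in local mean are exactly the solutions of (H), and post-estimation adjustments attain all of them.

We have not determined which improvements are attainable locally uniformly when Assumption 4 fails. In addition, the general construction in Proposition 2 gives no explicit sample size at which its guarantee takes effect. Both questions are left for future work.

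## Appendix A. Proofs in Section 3

We use three classical facts about smooth real vector fields.

- **(F1)** (Friedrichs 1944). If $f\in L^2_{\rm loc}$ and a superscript $\eta$ denotes standard mollification, then $X(f^\eta)-(Xf)^\eta\to0$ in $L^2_{\rm loc}$ as $\eta\to0$.
- **(F2)** (Hörmander 1967). Let the $X_j$ be bracket generating, and let $X_0$ and $a$ be a smooth field and a smooth function. Then a distribution $h$ is smooth wherever $(\sum_jX_j^2+X_0+a)h$ is smooth. Also, for each compact set there are $\alpha,A>0$ such that $\|\psi\|_{H^\alpha}\le A(\|\psi\|_2+\sum_j\|X_j\psi\|_2)$ for all smooth $\psi$ supported in it.
- **(F3)** (Chow 1939). For bracket generating fields on a connected manifold, any two points are joined by finitely many arcs of integral curves of the $\pm X_j$.

An event is *negligible* if its probability is $O(n^{-k})$ for every $k$, uniformly on the compact set under discussion. By Assumption 1, $\{|\delta|>r\}$ is negligible for each $r>0$.

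**Proof of Lemma 1.** Fix $K$ and a small $r>0$. Since $F$ is bounded, the event $\{|\delta|>r\}$ contributes $o(1)$ to $G_n$. On its complement, for large $n$, Taylor's formula in $z$ gives

$$
n^2[F(\tilde z_n,\theta)-F(\hat z_n,\theta)]=n\,u(\hat\theta_n)\cdot\phi(\hat\theta_n,\theta)-\tfrac12|u(\theta)|^2+O(|\delta|+1/n).
$$

At $x=\theta$ we have $\phi=0$ and $\Sigma\nabla_x\phi_j=-X_j$. Expand $u(x)\cdot\phi(x,\theta)$ to second order in $x$, with remainder $O(|\delta|^3)$. Assumption 1 and the product rule yield, uniformly on $K$,

$$
n\mathbb E_\theta\big[u(\hat\theta_n)\cdot\phi(\hat\theta_n,\theta);\,|\delta|\le r\big]\to\sum_j(c_ju_j-X_ju_j).\tag{A.1}
$$

The lemma follows. ∎

**The diagonal construction.** Let $K_k$ be increasing compact sets whose interiors cover $\Theta$, and let $u^k$ be smooth. By Lemma 1, choose increasing $N_k$ such that the fixed adjustment $u^k$ has $\sup_{K_k}|G_n-\mathcal Gu^k|\le1/k$ for $n\ge N_k$. Use $u^k$ when $N_k\le n<N_{k+1}$, and call this index $k(n)$. The resulting adjustment has $G_n-\mathcal Gu^{k(n)}\to0$ uniformly on each $K$.

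**Proof of Proposition 1.** The vector $(X_j\zeta)_j$ is $Q^{1/2}$ times a vector with one entry equal to $\nabla\zeta^\top\Sigma\nabla\zeta$. Hence $S=\sum_j(X_j\zeta)^2>0$.

*Part 1.* We have

$$
\mathcal Gu=\epsilon e^{t\zeta}\Big[tS+\sum_j(X_j^2\zeta-c_jX_j\zeta)\Big]-\tfrac12\epsilon^2e^{2t\zeta}S .
$$

The bracket is positive on $K$ for large $t$. The first term then dominates for small $\epsilon$.

*Part 2.* Take $u^k$ from part 1 for $K_k$, and write $\min_{K_k}\mathcal Gu^k=2\eta_k>0$. In the diagonal construction, enlarge $N_k$ so that, for $n\ge N_k$, we have $\epsilon_n\le\eta_k$ and $u^k$ gives $G_n\ge\eta_k$ on $K_k$.

*Part 3.* The function $u_j=-t(\zeta-\zeta(\theta_0))X_j\zeta$ has $\mathcal Gu(\theta_0)=tS(\theta_0)$, which is arbitrarily large. So $\Theta$ is a union of countably many open balls $B_i$, each with a smooth $v^i$ satisfying $\mathcal Gv^i>V$ on $B_i$.

The sets $B_i\setminus\bigcup_{l<i}B_l$ partition $\Theta$, and each is an increasing union of compact sets $A_{ik}$. As $A_{1k},\dots,A_{kk}$ are disjoint, some smooth $u^k$ equals $v^i$ near $A_{ik}$ for every $i\le k$. At each $\theta$, the sequence $\mathcal Gu^k(\theta)$ is eventually constant and exceeds $V(\theta)$. Apply the diagonal construction. ∎

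The next lemma is stated on a manifold with a smooth positive measure, which is used to define integrals and divergences.

**Lemma 2.** *Suppose a continuous $V$ satisfies (H) on such a manifold. Given a compact set and $\epsilon>0$, there are an open neighborhood $O$ of that set and $u\in L^2_{\rm loc}(O)$ such that the distribution $\mathcal Gu$ is a locally bounded function with $\mathcal Gu\ge V-2\epsilon$. If the fields are bracket generating, then $u$ is smooth.*

*Proof.* Take $O$ relatively compact, and take a smooth $W$ with $V-2\epsilon\le W\le V-\epsilon$. Let $\mathcal H\subset L^2(O)$ be the closure of $C_c^\infty(O)$ in the norm $(\|\psi\|_2^2+\|D\psi\|_2^2)^{1/2}$. Define

$$
\mathcal B(\psi,\chi)=2\int D\psi\cdot D\chi-\int W\psi\chi .
$$

By (H), $\mathcal B(\psi,\psi)\ge\epsilon\|\psi\|_2^2$. Since $W$ is bounded on $O$, it follows that $\mathcal B$ is coercive on $\mathcal H$. Hence some $h\in\mathcal H$ satisfies $\mathcal B(h,\chi)=\int\chi$ for all $\chi\in\mathcal H$.

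The chain rule extends to $\mathcal H$ by approximation, exactly as for $H^1_0$. In particular, $v\in\mathcal H$ implies $v^-\in\mathcal H$, with $Dv^-=-\mathbf 1_{\{v<0\}}Dv$.

Let $0\le\beta\in C_c^\infty(O)$. Then $\mathcal B(\beta,\chi)=\int f\chi$ for a bounded $f$. Choose $t>0$ with $tf\le1$, and put $v=h-t\beta$. We obtain

$$
-\mathcal B(v^-,v^-)=\mathcal B(v,v^-)=\int(1-tf)v^-\ge0,
$$

so $h\ge t\beta$. Thus $h$ is locally bounded below by positive constants.

Set $u=2Dh/h\in L^2_{\rm loc}(O)$. For $\chi\in C_c^\infty(O)$ we have $\chi/h\in\mathcal H$, and

$$
h\,D_j(\chi/h)=X_j\chi+(c_j+\operatorname{div}X_j)\chi-\tfrac12u_j\chi .
$$

The equation $\mathcal B(h,\chi/h)=\int\chi/h$ therefore says that $\mathcal Gu=W+1/h$ in the sense of distributions.

Finally, $(2\sum_jD_j^*D_j-W)h=1$, where $D_j^*$ is the formal adjoint. So (F2) gives smoothness in the bracket generating case. ∎

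**Lemma 3.** *Let Assumption 4 hold, fix $K$, and let $W$ be continuous on $\Theta$. For each $\theta_0\in K$, let $L=\{\tau=0\}$ be the level set provided by that assumption. Suppose that each such $L$ carries a smooth $u$, defined near $K\cap L$, with $\mathcal Gu>W$ on $K\cap L$. Then some smooth $u$ on $\Theta$ has $\mathcal Gu>W$ on $K$.*

*Proof.* Fix $\theta_0$. Cut off the given $u$ away from the compact set $K\cap L$, and extend it smoothly to $\Theta$. The $X_j$ are tangent to $L$, so the inequality still holds on $K\cap L$. By compactness, after decreasing $r$, it holds on $A=\{\theta\in K\cap U:|\tau|\le r\}$.

Choose $0\le\rho\in C_c^\infty(U)$ equal to one near $A$. Choose a smooth $\beta\ge0$ supported in the ball of radius $r$, with $\beta(0)>0$. The function $\chi=\rho\,\beta(\tau)$ is positive at $\theta_0$ and vanishes on $K\setminus A$. Since $X_j\tau=0$, it satisfies $X_j\chi=\beta(\tau)X_j\rho=0$ on $K$.

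Finitely many such functions $\chi_i$, with their associated $u^i$, have a positive sum on $K$. Near $K$, put $\lambda_i=\chi_i/\sum_l\chi_l$ and $u=\sum_i\lambda_iu^i$. On $K$ we have $X_j\lambda_i=0$. Convexity of $|u|^2$ then gives $\mathcal Gu\ge\sum_i\lambda_i\mathcal Gu^i>W$ on $K$. A cutoff extends $u$ to $\Theta$. ∎

**Proof of Proposition 2.**

*Part 1.* Apply Lemma 2 on $\Theta$ to a compact set $K$. The resulting $u$ satisfies

$$
\sum_jX_ju_j=c\cdot u-\tfrac12|u|^2-\mathcal Gu\in L^1_{\rm loc}.
$$

Its mollifications $u^\eta$ converge to $u$ in $L^2(K)$. By (F1), $\sum_jX_ju_j^\eta\to\sum_jX_ju_j$ in $L^1(K)$. Hence $\mathcal Gu^\eta\to\mathcal Gu$ in $L^1(K)$. Taking $\epsilon$ and $\eta$ small and cutting off, we obtain smooth $u^k$ with $\int_{K_k}(V-\mathcal Gu^k)^+\le1/k$. Apply the diagonal construction.

*Part 2.* Fix $K$ and $\theta_0\in K$. By the coarea formula, Lebesgue measure on $U$ equals $d\nu_y\,dy$, where $\nu_y$ is a smooth positive measure on $\{\tau=y\}$. For $f\in C_c(U)$, the integral $\int f\,d\nu_y$ is continuous in $y$.

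In local coordinates that include $\tau$, the $X_j$ have no $\tau$-component. Their divergences on $L=\{\tau=0\}$ with respect to $\nu_0$ therefore equal their Euclidean divergences.

Apply (H) to $\psi\,\beta(\tau/\eta)$, where $\psi\in C_c^\infty(U)$ and $\beta$ is a bump function on $\mathbb R^k$. Multiplication by $\beta(\tau/\eta)$ commutes with each $D_j$. Dividing by $\eta^k$ and letting $\eta\to0$ gives

$$
\int_LV\psi^2\,d\nu_0\le2\int_L|D\psi|^2\,d\nu_0 .
$$

Every test function on $L$ extends to one on $U$, so (H) holds on $L$. The fields are bracket generating on $L$. Lemmas 2 and 3 now give a smooth $u$ with

$$
\mathcal Gu>V-3\epsilon\quad\text{on }K.\tag{A.2}
$$

Since $K$ and $\epsilon$ are arbitrary, the diagonal construction applies.

*Part 3.* Normalize $\int\psi^2=1$ and draw $\theta$ from the density $\psi^2$. Expectations now refer to the joint law of $\theta$ and the data $\mathcal D$, which include any randomization. Let $K=\operatorname{supp}\psi$, and let $K'\subset\Theta$ be a closed $r$-neighborhood of $K$. After multiplying $\phi$ by a cutoff equal to one near the diagonal, we may regard it as smooth on $\Theta\times\Theta$.

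Write $\hat I=-\nabla^2\ell_n(\hat\theta_n)$ and $\hat\Gamma=\nabla^3\ell_n(\hat\theta_n)$. Let $A_n$ be the event that

$$
\hat\theta_n\in K',\qquad\nabla\ell_n(\hat\theta_n)=0,\qquad|\hat I^{-1}|\le\kappa,\qquad\max_{1\le i\le4}\sup_{K'}|\nabla^i\ell_n|\le\kappa .
$$

It depends only on the data, and its complement is negligible if $\kappa$ is large. Define

$$
m_n=\mathbf 1_{A_n}\,\mathbb E[n\phi(\hat\theta_n,\theta)\mid\mathcal D].
$$

*Step 1: A representation of $m_n$.* On $A_n$, uniformly over $\theta\in K$,

$$
\nabla\ell_n(\theta)=\hat I\delta+\tfrac12\hat\Gamma[\delta,\delta]+O(|\delta|^3),\qquad 
\phi_j(\hat\theta_n,\theta)=f_j\cdot\delta+\delta^\top N_j\delta+O(|\delta|^3),
$$

where $f_j$ and $N_j$ are smooth functions of $\hat\theta_n$. These expansions follow from Taylor's formula when $|\delta|\le r$, and from boundedness otherwise. Put

$$
\alpha_j=\hat I^{-1}f_j,\qquad B_j=\hat I^{-1}\big(N_j-\tfrac12\hat\Gamma[\alpha_j]\big),\qquad \xi_j=\alpha_j+B_j\delta .
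$$

Multiplying out shows that $\phi_j=\xi_j\cdot\nabla\ell_n(\theta)+O(|\delta|^3)$. Since $\int\operatorname{div}_\theta(\xi_j\psi^2e^{n\ell_n})\,d\theta=0$, on $A_n$ we have

$$
\mathbb E[n\xi_j\cdot\nabla\ell_n(\theta)\mid\mathcal D]=\mathbb E[\operatorname{tr}B_j-2\xi_j\cdot\nabla\psi/\psi\mid\mathcal D].
$$

The variables $B_j$ and $\xi_j$ are bounded on $A_n$. By Assumption 3, they converge in probability to continuous functions of $\theta$. Moreover, $\nabla\psi/\psi\in L^2(\psi^2d\theta)$, and $n|\delta|^3\to0$ in $L^2$. Dominated convergence therefore gives a function $w\in L^2(\psi^2d\theta)$ with

$$
m_n-\mathbb E[w(\theta)\mid\mathcal D]\to0\quad\text{in }L^2.\tag{A.3}
$$

*Step 2: Identifying $w$.* Let $u\in C_c^\infty(\Theta;\mathbb R^d)$. By (A.3), $\mathbb E[u(\hat\theta_n)\cdot m_n]\to\int u\cdot w\,\psi^2$. By (A.1), the same limit equals

$$
\int\sum_j(c_ju_j-X_ju_j)\psi^2=2\int\psi\,u\cdot D\psi .
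$$

Thus $w=2D\psi/\psi$ almost everywhere on $\{\psi\ne0\}$. Jensen's inequality gives $\limsup_n\mathbb E|m_n|^2\le2\mathcal E(\psi)$.

*Step 3: Bounding an arbitrary rule.* On $A_n$, put $y=Q(\hat\theta_n)^{1/2}(\tilde z_n-\hat z_n)$. Fix $\eta\in(0,1)$. There is $\rho>0$ such that, whenever $\theta\in K$ and $|\delta|,|y|\le\rho$,

$$
F(\tilde z_n,\theta)-F(\hat z_n,\theta)\le y\cdot\phi(\hat\theta_n,\theta)-\tfrac{1-\eta}2|y|^2 .
$$

By Assumption 2(2), there is $\rho'\in(0,\rho]$ such that the left side is nonpositive when $|y|>\rho$ and $|\delta|\le\rho'$.

Let $\bar y=y$ on $A_n\cap\{|y|\le\rho\}$, and let $\bar y=0$ otherwise. Outside a negligible event, the displayed inequality holds with $\bar y$ in place of $y$ on the right. Both sides are bounded, and $\bar y$ is a function of the data. Therefore

$$
\int G_n\psi^2\le\mathbb E\Big[n\bar y\cdot m_n-\tfrac{1-\eta}2|n\bar y|^2\Big]+o(1)\le\frac{\mathbb E|m_n|^2}{2(1-\eta)}+o(1).
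$$

Apply Step 2 and let $\eta\to0$ to obtain the stated bound. Finally, attainment in either sense implies $\liminf_n\int G_n\psi^2\ge\int V\psi^2$, which gives (H). ∎

## Appendix B. Proofs in Section 4

**Proof of Proposition 3.**

*Assumption 4.* Let $\Phi$ be the flow of $\Sigma\nabla z/s$, a positive multiple of $X_1$. The function $z$ increases at unit speed along this flow, so the trajectory through $\theta_0$ leaves $K$ in both directions. Choose $a<0<a'$ with $\Phi_a(\theta_0),\Phi_{a'}(\theta_0)\notin K$.

Take a small disc $B$ around $\theta_0$ in the hypersurface $\{z=z(\theta_0)\}$, such that $\Phi$ is defined on $[a,a']\times B$ and both $\Phi_a(B)$ and $\Phi_{a'}(B)$ miss $K$. The map $(x,y)\mapsto\Phi_x(y)$ is a diffeomorphism from $(a,a')\times B$ onto an open set $U$, because $z$ determines $x$. Let $\tau$ be the disc coordinate of $y$, centered at $\theta_0$. For a smaller closed disc $B'$, the set

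$$
K\cap\Phi((a,a')\times B')=K\cap\Phi([a,a']\times B')
$$

is compact, as required.

*Reduction to a curve.* Write $g=Q^{-1/2}u$, so that $u(x)\phi(x,\theta)=g(x)F_z(z(x),\theta)$. The expansion that proves (A.1) gives

$$
\mathcal Gu=-Q\big(\nabla z^\top\Sigma\nabla g+\mu g+\tfrac12g^2\big).
$$

Along the curve through $\theta$, use the coordinate $t=\int_{z(\theta)}^xdx'/(sM)$, with range $(t_-,t_+)$. A dot denotes $d/dt$. With $f=Mg$,

$$
\mathcal Gu=-QM^{-2}\big(\dot f+\tfrac12f^2\big).\tag{B.1}
$$

At the point with coordinate $t$, we have $J_-=M(t-t_-)$ and $J_+=M(t_+-t)$. So $g^*$ corresponds to $f^*=(t-t_-)^{-1}-(t_+-t)^{-1}$. This function is smooth along the curve, and substituting it into (B.1) gives $V^*$.

*Part 1.* If $V\le V^*$ is continuous, Lemma 3 gives a smooth $u$ with $\mathcal Gu>V-\epsilon$ on any given $K$. The diagonal construction then attains $V$ locally uniformly, and (2) shows that $V$ satisfies (H). The statement for smooth $g^*$ is Lemma 1.

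*A consequence of (H).* Suppose $V$ satisfies (H), and let $\chi$ be Lipschitz with compact support in $(t_-,t_+)$. For any smooth $f$,

$$
-\int(\dot f+\tfrac12f^2)\chi^2\,dt=2\int\dot\chi^2\,dt-2\int(\dot\chi-\tfrac12f\chi)^2\,dt.\tag{B.2}
$$

Apply (A.2) to the compact arc that supports $\chi$, use (B.1) and (B.2), and let $\epsilon\to0$. This gives

$$
\int M^2Q^{-1}V\chi^2\,dt\le2\int\dot\chi^2\,dt.\tag{B.3}
$$

*Part 2.* Let $h>0$ satisfy $h^2=(t-t_-)(t_+-t)$, omitting any infinite factor. Then $f^*=2\dot h/h$. In every case, the variable $v=\int_0^th^{-2}$ ranges over all of $\mathbb R$. Take $\chi=h\eta$ with $\eta=(1-|v|/T)^+$. Subtracting (B.2) for $f^*$ from (B.3) yields

$$
\int M^2Q^{-1}(V-V^*)h^2\eta^2\,dt\le2\int h^2\dot\eta^2\,dt=4/T .
$$

Let $T\to\infty$. Since $V-V^*$ is nonnegative and continuous along the curve, it vanishes there. The curve was arbitrary.

*Part 3.* If $\min(J_-,J_+)$ is locally bounded, then $V^*$ is locally bounded away from zero. It therefore has a positive continuous minorant, which satisfies (H) by the proof of part 1.

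Conversely, let $V>0$ satisfy (H), and fix $K$. By compactness and continuous dependence on initial conditions, there are $r,v_0>0$ with the following property. For the curve based at any $\theta\in K$, we have $J_\pm(\theta)=|t_\pm|>2r$, and $M^2V/Q\ge v_0$ for $|t|\le r$. For $2r\le T<\min(J_-(\theta),J_+(\theta))$, insert $\chi=(1-|t|/T)^+$ into (B.3). This gives $v_0r/2\le4/T$. Hence $\min(J_-,J_+)\le8/(v_0r)$ on $K$. ∎

**Proof of Proposition 4.** Put $\tilde D_j=D_j-u_j/2$ and $\tilde{\mathcal E}(\psi)=2\int|\tilde D\psi|^2$. By (2), condition (H) is equivalent to

$$
\int(V-\mathcal Gu)\psi^2\le\tilde{\mathcal E}(\psi)\qquad\text{for all }\psi\in C_c^\infty(\Theta).
$$

The equations for $\pi$ in case 2 say that $h=\sqrt\pi$ satisfies $\tilde Dh=0$. In that case $\tilde{\mathcal E}(h\chi_k)=2\int\sum_j(X_j\chi_k)^2\pi\to0$. Testing with $h\chi_k$ shows that any continuous $V\ge\mathcal Gu$ satisfying (H) equals $\mathcal Gu$. This proves the last claim and shows that the two cases exclude each other.

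Suppose next that every open ball $B$ with closure in $\Theta$ has a constant $a_B\in(0,1]$ such that $a_B\int_B\psi^2\le\tilde{\mathcal E}(\psi)$ for all $\psi$. Cover $\Theta$ by such balls $B_1,B_2,\dots$. Choose continuous functions $0\le\beta_i\le a_{B_i}\mathbf 1_{B_i}$ that are positive on $B_i$. Then $V=\mathcal Gu+\sum_i2^{-i}\beta_i$ gives case 1.

Otherwise there are a ball $B$ and test functions $\psi_k$ with $\int_B\psi_k^2=1$ and $\tilde{\mathcal E}(\psi_k)\to0$. Let $\Phi$ be the flow of some $\pm X_j$, defined up to time $T$ on a compact neighborhood $N$ of a point. Along each trajectory, $\tilde D_j$ is a first-order linear ordinary differential operator. Variation of constants, the Cauchy–Schwarz inequality and the boundedness of the Jacobians give

$$
\|\psi_k\|_{L^2(\Phi_TN)}\le A\big(\|\psi_k\|_{L^2(N)}+\|\tilde D_j\psi_k\|_2\big),
$$

with $A$ independent of $k$. By (F3), the sequence $\psi_k$ is therefore bounded in $L^2_{\rm loc}(\Theta)$.

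Apply the estimate in (F2) to cutoffs of $\psi_k$. By Rellich's theorem, a subsequence converges in $L^2_{\rm loc}$ to some $h$ with $\int_Bh^2=1$ and $\tilde Dh=0$. By (F2) applied to $\sum_j\tilde D_j^*\tilde D_j$, the function $h$ is smooth. Its zero set is invariant under the flows of the $X_j$, so it is empty by (F3). Changing signs if necessary, we have $h>0$. Case 2 then holds with $\pi=h^2$ and $\chi_k=\psi_k/h$. ∎

## Appendix C. Proofs in Section 5

**Proof for Example 5.** Take the plugged-in values as decisions, so that $Q=\operatorname{diag}(H_j)$. Since $\omega_j\propto\theta_j^5$, the coordinates $y_j=\frac25\sqrt{\omega_j}\in(0,\infty)$ give

$$
X_j=\sigma_j^2\sqrt{H_j}\,\partial_{\theta_j}=\partial_{y_j},\qquad c_j=-\frac{\sigma_j^2\sqrt{H_j}\,(3+C_j)}{2\theta_j}=-\frac{3+C_j}{5y_j}.
$$

The stated adjustment is $u=u^0+e$, where

$$
u^0_j=\frac{2-C_j}{5y_j}=c_j+\frac1{y_j},\qquad e=-\frac{2(d-1)\,y}{|y|^2}.
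$$

Direct substitution gives $\mathcal Gu^0=\frac12|u^0|^2$, which is the sum in (3). The remaining term is

$$
\mathcal Gu-\mathcal Gu^0=-\sum_j\frac{e_j}{y_j}-\operatorname{div}_ye-\tfrac12|e|^2=\frac{2(d-1)^2}{|y|^2}=\frac{25(d-1)^2}{2\Omega}.
$$

This proves (3).

It remains to verify case 2 of Proposition 4. That condition does not depend on the coordinates when $\pi$ is treated as the density of a measure. In the coordinates $y$, we have $u_j=c_j+\partial_{y_j}\log\pi$ with $\pi=|y|^{2-2d}\prod_jy_j$.

Let $\beta\in C_c^\infty(\mathbb R)$ equal one near zero, and take

$$
\chi=\beta(T^{-1}\log|y|)\prod_j\beta(S^{-1}\log y_j).
$$

The integral of $\pi$ over $\{|y|=\rho\}$ is proportional to $\rho$. Differentiating the first factor therefore contributes $O(1/T)$ to $\int|\nabla\chi|^2\pi$. For fixed $T$, we have $\pi=O(y_j)$ on the support of that factor, so each remaining factor contributes $O(1/S)$. Letting $S\to\infty$ and then $T\to\infty$ produces the required sequence $\chi_k$. Propositions 4 and 2(3) show that the adjustment is unimprovable. ∎
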